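# System Identification under Gaussian Noise and Prerecorded Attacks: A Bandwidth Law for Composite Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Lavaei showed that convex one-stage estimators cannot identify a linearly parametrized nonlinear system when noise is accompanied by attacks that track the state. We ask what *any* estimator can achieve against two weaker attackers: one that records its signal in advance, and one that sees the state one step late. We consider stable systems of fixed dimension with a Lipschitz basis, standard Gaussian noise, and sub-Gaussian attacks of fixed probability $p>0$. For both attackers and every basis, the minimax error from a trajectory of length $T$ is $\Omega(\sqrt{\log T/T})$, so the least-squares rate is never attainable. The size of the loss is governed by the bandwidth $b$ of the basis, the smallest radius of Fourier support among nonzero combinations of its functions. The error is at least inverse polylogarithmic if $b=0$, equals $\exp(-\Theta(b\sqrt{\log T}))$ if $0<b<\infty$, and is eventually below $\exp(-C\sqrt{\log T})$ for every $C$ if $b=\infty$. For coordinatewise sinusoids and $p<1/2$, we determine the exponent up to a factor that tends to one as the attack level grows. For coordinatewise piecewise-linear bases with a kink, the error is $\Theta((\log T)^{3/4}/\sqrt T)$.

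## I. Introduction

An attack on a dynamical system does more than spoil one measurement. It enters the state, and the state is the regressor at the next step. Consider
$$x_{t+1}=\bar A\phi(x_t)+e_t+k_t,\qquad t=0,\dots,T-1,\tag{1}$$
where $\phi:\mathbb R^n\to\mathbb R^m$ is a known basis, $e_t$ is noise, and $k_t$ is an attack that is present with probability $p$. The task is to estimate $\bar A$ from one trajectory.

Kim and Lavaei [1] call success in this setting *composite robustness*. Their Theorem 3 shows that an attack aligned with $\phi(x_t)$ defeats every estimator that minimizes a convex, coercive, even loss of the residual. Their two-stage estimator has error $\mathcal O(1/\sqrt T)$ plus terms that need not vanish with $T$.

The attack in that impossibility result needs instant access to the state. One might hope to recover the rate $1/\sqrt T$ by denying this access, since in static regression corruptions chosen independently of the data leave that rate intact [2]. We show that this hope fails for every basis, even against a ***prerecorded attack*** that never observes the system. We also show that a ***delayed attack***, which misses only the current state, does no more harm at the precision of our bounds.

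**Contribution.** All results assume standard Gaussian noise, a stable system, a Lipschitz basis and sub-Gaussian attacks, with every parameter fixed as $T\to\infty$.

1. We prove a lower bound for all estimators in terms of how well the basis can be approximated by holomorphic functions (Theorem 1). The prerecorded attack in the proof makes an uncoupled system look as if it had nonlinear state feedback. In particular, the error is $\Omega(\sqrt{\log T/T})$ for every basis.

2. We prove a converse that also covers every basis (Theorem 2). Together, the two results show that $\log(1/\text{error})/\sqrt{\log T}$ is asymptotically within constant factors of the bandwidth. A basis with even one band-limited combination admits no polynomial rate.

3. We obtain sharper matching bounds for two coordinatewise families (Theorem 3). For $\sin(by)$ and $p<1/2$, the constant in the exponent lies between $b$ and $b\sqrt{1+4/\sigma^2}$, where $\sigma$ is the attack level. For ReLU, saturation and other piecewise-linear functions with a kink, the exact order is $(\log T)^{3/4}/\sqrt T$. Thus roughness of the basis helps identification.

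**Notes on Related Work.** The work [3] handles disturbances with delayed information by using known random inputs, which are absent from (1). The works [4], [5] study linear systems in which the observations, rather than the dynamics, are corrupted.

For independent data, logarithmic rates are known for Gaussian location estimation under mean shifts [6], [7] and for regression with covariate-dependent contamination [8]. Our Lemma 1 builds on the idea in [6], [7] of matching Fourier transforms on a band of width $\sqrt{\log T}$. The additional difficulty here is to imitate a whole Markov trajectory without observing it. For this we use a linear recursion in the style of observable operator models [9].

Holomorphic extension also governs unbiased estimation under Gaussian measurement error [10], and smoothness determines rates in errors-in-variables regression [11], where it is helpful. Instruments built from the regressor itself appear in econometrics [12]. Ours rest on the principle from quantization theory that rapidly oscillating functions of a noisy signal are nearly unpredictable [13]. We know of no earlier minimax rates for (1) with a nonlinear basis under either attacker.

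**Outline.** Section II states the model. Section III proves the lower bound, Section IV gives the estimators, and Section V concludes. The remaining proofs are in the Appendix.

**Notation.** We write $\ell=\log T$. The Euclidean norm on $\mathbb C^n$ is $|\cdot|$, the spectral norm is $\|\cdot\|_2$, and $B_R$ is the real ball of radius $R$. The first coordinate vector is $\mathbf e$. A standard Gaussian vector is denoted by $Z$ and its density by $\gamma$, in any dimension. We set $\hat g(\omega)=\int e^{i\omega^Tx}g(x)\,dx$. Constants $c,C>0$ may depend on the fixed parameters, but never on $T$, $\bar A$ or the attack.

## II. Problem Formulation and Core Assumptions

*Assumption 1 (Stability):* The basis $\phi$ is $L$-Lipschitz, has linearly independent components, and satisfies $\phi(0)=0$. Moreover, $x_0=0$ and $\|\bar A\|_2\le\rho$, where $0<\rho L<1$.

*Assumption 2 (Disturbances):* The $e_t$ are independent $\mathcal N(0,I)$ vectors. There are independent Bernoulli$(p)$ variables $\xi_t$, with $p\in(0,1]$, such that $k_t=0$ whenever $\xi_t=0$. With $\mathcal F_t=\boldsymbol\sigma(x_0,\dots,x_t)$, every coordinate satisfies $\mathbb E[\exp((k_t^{(i)})^2/\sigma^2)\mid\mathcal F_t]\le e$.

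Let $\mathcal S$ be a sigma-algebra, independent of the noise, that contains the attack times and the attacker's private randomness. Put $\mathcal H_t=\boldsymbol\sigma(\mathcal S,e_0,\dots,e_{t-2})$.

***Scenario 1 (Prerecorded Attack):*** Every $k_t$ is $\mathcal S$-measurable.

***Scenario 2 (Delayed Attack):*** Every $k_t$ is $\mathcal H_t$-measurable. The attacker may therefore use $x_0,\dots,x_{t-1}$.

*Definition 1 (Minimax Error):* Let $\mathcal R_T^{\rm rec}$ be the infimum of those $r$ for which some estimator satisfies $\mathbb P(\|\hat A-\bar A\|_2\le r)\ge3/4$ for every $\bar A$ and every attack allowed by Assumptions 1–2 and Scenario 1. Define $\mathcal R_T^{\rm del}$ likewise for Scenario 2. Clearly $\mathcal R_T^{\rm rec}\le\mathcal R_T^{\rm del}$.

*Definition 2 (Bandwidth):* For Lipschitz $f:\mathbb R^n\to\mathbb R$, let $b(f)\in[0,\infty]$ be the supremum of $|\omega|$ over the support of the distribution $\hat f$. Set $b(\phi)=\inf_{|u|=1}b(u^T\phi)$.

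We use the Paley–Wiener–Schwartz theorem [14, Section 7.3] in the following form. For Lipschitz $f$, the number $b(f)$ is the infimum of those $b'>0$ for which $f$ has an entire extension with
$$|f(z)|\le C(1+|z|)e^{b'|\operatorname{Im}z|}.\tag{2}$$
The linear prefactor follows by writing $f=f*K$, where $\hat K$ is smooth, supported in $B_{b'}$, and equal to one near the support of $\hat f$.

A basis is *coordinatewise* if $\phi(x)=(\psi(x^{(1)}),\dots,\psi(x^{(n)}))$. We call $\psi$ *kinked* if it is continuous and piecewise linear, with finitely many breakpoints and at least one.

*Remark 1:* We impose no excitation assumption. The expected excitation of [1] holds automatically when $\mathbb E[\phi(\mu+Z)\phi(\mu+Z)^T]\succeq cI$ for all $\mu$. This is true for $\psi(y)=y$, $\sin(by)$ and $|y|$, whose covariance matrices are diagonal with entries bounded below. For these bases and $p<1/2$, our hard instances satisfy all the assumptions of the composite regime in [1].

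## III. Failure of All Estimators under Prerecorded Attacks

### A. The Lower Bound

Put $\beta=1+4/\sigma^2$, fix $\alpha>\sqrt\beta$, and define the tube $\mathcal T=\{z\in\mathbb C^n:|\operatorname{Im}z|\le\alpha\sqrt\ell\}$. Call $F$ *admissible* if it is holomorphic near $\mathcal T$ and real on $\mathbb R^n$. Define
$$\|F\|_{\mathcal T}=\sup_{z\in\mathcal T}|F(z)|e^{-|z|/\ell},\qquad d(f,F)^2=\sup_{\mu\in\mathbb R^n}\mathbb E\,(f-F)^2(\mu+Z).$$

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. For $T\ge T_0(n,p,\sigma,\alpha)$, every unit vector $u$ and every admissible $F$,*
$$\mathcal R_T^{\rm rec}\ge\frac12\min\left\{\rho,\ \frac{\ell^{-8n-5}}{\|F\|_{\mathcal T}},\ \frac1{2\sqrt T\,d(u^T\phi,F)}\right\}.\tag{3}$$

Suitable choices of $F$, made in Appendix B, give the following bounds.

**Corollary 1.** *Under Assumptions 1 and 2:*

*(a) For every basis, $\mathcal R_T^{\rm rec}=\Omega(\sqrt{\ell/T})$.*

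*(b) If $b(\phi)<\infty$, then $\mathcal R_T^{\rm rec}\ge\exp(-(\sqrt\beta\,b(\phi)+o(1))\sqrt\ell)$. If $b(\phi)=0$, then $\mathcal R_T^{\rm rec}=\Omega(\ell^{-8n-6})$.*

*(c) For a coordinatewise kinked basis, $\mathcal R_T^{\rm rec}=\Omega(\ell^{3/4}/\sqrt T)$.*

### B. Imitating Feedback without Observations

The attacker cannot compute $F(x_t)$. It will instead keep private numbers whose conditional means, *given the estimator's data*, are nearly the powers of a multiple of $F(x_t)$. This suffices because the law of the next state depends linearly on those numbers.

Let $w$ be the density of $\mathcal N(0,\sigma^2I/4)$, and let $q$ be $w$ conditioned on $B_{2\ell}$. Put $\pi=(1-p)\delta_0+pq$ and $h=\gamma*\pi$. Define $h_j$ by the expansion
$$h(x-\tau\mathbf e/\ell)=\sum_{j\ge0}\tau^jh_j(x).$$
Set $J=\lceil\ell\rceil$, $M=\ell^{2n+1}$ and $\eta=T^{-\min\{\alpha^2/(2\beta),\,1\}}$. Since $\alpha^2>\beta$, we have $TM^2\eta^2\to0$.

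The next lemma, proved in Appendix A, supplies the attacker's building blocks.

**Lemma 1.** *Let $T$ be large, and let $U$ be admissible with $\|U\|_{\mathcal T}\le1$. Then $|h_j|\le e^4h$ on $B_\ell$ for all $j$. Moreover, there are real functions $\nu_{jr}$, $0\le j,r\le J$, with $\nu_{00}=q$, such that*

*(i) $|\nu_{jr}|\le M^{r+1}q$;*

*(ii) $\int\nu_{j0}=0$ for $j\ge1$;*

*(iii) $|\tilde h_{jr}-U^rh_j|\le M^{r+1}\eta h$ on $B_\ell$, where $\tilde h_{00}=h$ and $\tilde h_{jr}=p\,\gamma*\nu_{jr}$ otherwise.*

*Neither the threshold on $T$ nor the functions $\nu_{j0}$ depend on $U$.*

*Proof of Theorem 1.* Let $f=u^T\phi$, and let $\epsilon$ be the minimum in (3), which we may assume positive. Set $\theta=M^{-4}$ and $U=\epsilon\ell F/\theta$, so that $\|U\|_{\mathcal T}\le1$.

**Step 1: The attack.** The attacker keeps a vector $v_t=(v_{t,0},\dots,v_{t,J})$ satisfying
$$v_{t,0}=1,\qquad|v_{t,r}|\le4M^{r+1}.\tag{4}$$
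It starts from $v_{0,r}=U(0)^r$. If $\xi_t=0$, it sets $k_t=0$ and $v_{t+1}=(1,0,\dots,0)$. If $\xi_t=1$, it draws and updates according to
$$k_t\sim q_t:=\sum_{j=0}^J\theta^jv_{t,j}\nu_{j0},\qquad v_{t+1,r}=\frac{\sum_{j=0}^J\theta^jv_{t,j}\nu_{jr}(k_t)}{q_t(k_t)}.$$

By (4), $\sum_{j\ge1}\theta^j|v_{t,j}|\le8M^{-2}$. Hence (i) and (ii) make $q_t$ a probability density with $q/2\le q_t\le3q/2$, and (i) shows that the update preserves (4).

For large $T$ we have $q_t\le1.6w$, so $\int e^{(k^{(i)})^2/\sigma^2}q_t(k)\,dk\le1.6\sqrt2<e$. The attack therefore satisfies Assumption 2. It never uses the noise, so it is prerecorded.

**Step 2: What the estimator sees.** Let $\mathbb P_0$ be the law of the trajectory under this attack with $\bar A=0$, so that $x_{t+1}=e_t+k_t$. For every Borel set $E$, the construction gives
$$\mathbb E[v_{t+1,r}\mathbb I\{x_{t+1}\in E\}\mid\mathcal F_t,v_t]=\int_E\sum_j\theta^jv_{t,j}\tilde h_{jr}.$$
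Write $\bar v_t=\mathbb E[v_t\mid\mathcal F_t]$, and let $\mathsf p_t$ be the density of $x_{t+1}$ given $\mathcal F_t$. Then
$$\mathsf p_t=\sum_j\theta^j\bar v_{t,j}\tilde h_{j0}\in[h/2,\,3h/2],\qquad\bar v_{t+1,r}=\frac{\sum_j\theta^j\bar v_{t,j}\tilde h_{jr}(x_{t+1})}{\mathsf p_t(x_{t+1})}.$$
On $B_\ell$ we have $|U|\le e$, so (iii) gives $|\tilde h_{jr}-U^r\tilde h_{j0}|\le2M^{r+1}\eta h$. Substitution yields
$$|\bar v_{t,r}-U(x_t)^r|\le8M^{r+1}\eta\qquad\text{whenever }x_t\in B_\ell.\tag{5}$$
This uses only the bound (4) on $\bar v_{t-1}$, so errors do not accumulate over time.

**Step 3: Comparison with a Markov chain.** Let $\mathbb Q$ be the law of the chain started at $0$ with transition density
$$\mathsf q_t(x)=h(x-\epsilon F(x_t)\mathbf e)=\sum_{j\ge0}\theta^jU(x_t)^jh_j(x).$$
For $x_t,x\in B_\ell$, Lemma 1 and (5) give
$$\frac{|\mathsf p_t(x)-\mathsf q_t(x)|}{h(x)}\le2M\eta+8e^4\eta\sum_{j=1}^J\theta^jM^{j+1}+e^4\sum_{j>J}(e\theta)^j\le3M\eta.$$
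Define
$$d_t=\left(\frac{\mathsf q_t(x_{t+1})}{\mathsf p_t(x_{t+1})}-1\right)\mathbb I\{x_t,x_{t+1}\in B_\ell\},$$
so that $|d_t|\le6M\eta$. When $x_t\in B_\ell$, both transition densities put mass at most $Ce^{-c\ell^2}$ outside $B_\ell$. Hence $|\mathbb E_0[d_t\mid\mathcal F_t]|\le Ce^{-c\ell^2}$, and the whole trajectory stays in $B_\ell$ with $\mathbb P_0$-probability tending to one.

Since $TM^2\eta^2\to0$, we have $\sum d_t^2\to0$, and Chebyshev's inequality gives $\sum d_t\to0$ in probability. When the trajectory stays in $B_\ell$, the likelihood ratio $d\mathbb Q/d\mathbb P_0$ equals $\prod(1+d_t)$. It therefore tends to one in probability, and
$$\mathrm{TV}(\mathbb P_0,\mathbb Q)=\mathbb E_0(1-d\mathbb Q/d\mathbb P_0)_+\to0$$
uniformly in $F$.

**Step 4: The second system.** Let $\mathbb P_1$ be the law of (1) with $\bar A=\epsilon\mathbf eu^T$ and independent prerecorded attacks of law $\pi$. This is the chain $\mathbb Q$ with $F$ replaced by $f$.

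Convolution with $\pi$ does not increase relative entropy. Also, each $x_t$ with $t\ge1$ is a standard Gaussian plus an independent vector. The chain rule therefore gives
$$\mathrm{KL}(\mathbb P_1\|\mathbb Q)\le\frac{\epsilon^2}2\bigl(F(0)^2+T\,d(f,F)^2\bigr)\le\frac18+o(1).$$
By Pinsker's inequality and Step 3, $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le1/4+o(1)$. The two matrices are at distance $\epsilon$. An estimator with error below $\epsilon/2$ with probability $3/4$ under both laws would force $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\ge1/2$. ∎

*Remark 2:* An attacker that sees $x_t$ needs no holomorphy. It can take $U=f/(L\ell)$ and set $v_{t,r}=U(x_t)^r\mathbb I\{x_t\in B_\ell\}$ for $r\ge1$, using only the functions $\nu_{j0}$. Then (5) is immediate, and Step 3 gives a lower bound of order $\ell^{-8n-6}$ for every basis. The delay is therefore essential for the faster rates below.

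## IV. Composite Robustness under Delayed Attacks

In Scenario 2, put $\mu_t=\bar A\phi(x_{t-1})+k_{t-1}$. Then
$$\bigl(x_t,\ x_{t+1}-\bar A\phi(x_t)\bigr)=(\mu_t,k_t)+(e_{t-1},e_t).\tag{6}$$
The first pair on the right is $\mathcal H_t$-measurable, and the second is standard Gaussian given $\mathcal H_t$. So, at the true matrix, the state and the residual jointly follow a Gaussian location mixture. Both estimators below exploit this fact.

### A. The Bandwidth Law for General Bases

The recursion $|x_{t+1}|\le\rho L|x_t|+|e_t|+|k_t|$ bounds the sub-Gaussian norms of the states. Hence there is $S=S(n,\sigma,\rho L)$ with $\mathbb E\exp(|(\mu_t,k_t)|^2/S^2)\le e$ for all $t$.

Let $\mathcal M$ be the set of densities $\gamma*\Pi$ on $\mathbb R^{2n}$, where $\Pi$ is a probability measure with $\int e^{|\zeta|^2/S^2}\Pi(d\zeta)\le30$. Let $\hat P_A$ be the empirical law of $(x_t,x_{t+1}-A\phi(x_t))$ over $1\le t<T$. We use the minimum-distance estimator
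$$\hat A\in\operatorname*{arg\,min}_{\|A\|_2\le\rho}\ \inf_{P\in\mathcal M}d_{\rm BL}(\hat P_A,P),\tag{7}$$
where $d_{\rm BL}$ is the largest difference of integrals over $1$-Lipschitz functions bounded by one.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. For every basis, with $b(\phi)\in[0,\infty]$,*
$$\frac{b(\phi)}{2000n}\le\liminf_{T\to\infty}\frac{\log(1/\mathcal R_T^{\rm del})}{\sqrt{\log T}}\le\limsup_{T\to\infty}\frac{\log(1/\mathcal R_T^{\rm rec})}{\sqrt{\log T}}\le b(\phi)\sqrt{1+\frac4{\sigma^2}}.$$
*The first inequality is attained by the estimator (7).*

A wrong matrix shears the law in (6). The key lemma, proved in Appendix C, shows that only a very small shear can nearly carry one Gaussian mixture to another.

**Lemma 2.** *Let $0<256a<b(\phi)$. For all sufficiently large $\Lambda$, if $P,P'\in\mathcal M$, $\|\Delta\|_2\le2\rho$ and*
$$\sup_{x,y}|P'(x,y)-P(x,y-\Delta\phi(x))|\le e^{-\Lambda^2},\tag{8}$$
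*then $\|\Delta\|_2<e^{-a\Lambda}$.*

We also need a variance bound. If each $Y_t$ is $\mathcal H_{t+2}$-measurable, then the variables $Y_t-\mathbb E[Y_t\mid\mathcal H_t]$ are uncorrelated at lags of two or more. Writing $\operatorname{avg}$ for the average over $1\le t<T$, we obtain
$$\mathbb E\bigl|\operatorname{avg}(Y_t-\mathbb E[Y_t\mid\mathcal H_t])\bigr|^2\le\frac{3\max_t\mathbb E|Y_t|^2}{T-1}.\tag{9}$$

*Proof of Theorem 2.* The last inequality is Corollary 1(b), and the middle one follows from $\mathcal R_T^{\rm rec}\le\mathcal R_T^{\rm del}$. The first is trivial if $b(\phi)=0$, so assume $b(\phi)>0$.

Let $\Pi$ be the empirical law of $(\mu_t,k_t)$, and let $P=\gamma*\Pi$. By Markov's inequality, $P\in\mathcal M$ with probability at least $0.9$.

Divide $[-\ell,\ell]^{2n}$ into $\mathcal O(\ell^{2n}T^{1/4})$ cubes of side at most $T^{-1/(8n)}$. By (6) and (9), the masses that $\hat P_{\bar A}$ and $P$ give to each cube differ by $\mathcal O(T^{-1/2})$ in expectation. Their expected masses outside the cubes are $\mathcal O(e^{-c\ell^2})$. Thus $\mathbb E\,d_{\rm BL}(\hat P_{\bar A},P)=\mathcal O(T^{-1/(8n)})$. For large $T$, with probability at least $3/4$,
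$$P\in\mathcal M\qquad\text{and}\qquad d_{\rm BL}(\hat P_{\bar A},P)\le\delta:=T^{-1/(9n)}.$$

On this event, some $P'\in\mathcal M$ is within $2\delta$ of $\hat P_{\hat A}$. Put $\Delta=\bar A-\hat A$. The shear $(x,y)\mapsto(x,y+\Delta\phi(x))$ is $3$-Lipschitz and carries $\hat P_{\bar A}$ to $\hat P_{\hat A}$. Hence the two densities in (8) are within $5\delta$ in $d_{\rm BL}$.

Their difference is bounded and $C$-Lipschitz. If it has modulus $s$ at a point $\zeta_0$, testing against $(cs-|\zeta-\zeta_0|)_+$ gives $s^{2n+2}\le C\delta$. Since $9n(2n+2)\le36n^2$, condition (8) holds for large $T$ with $\Lambda=\sqrt\ell/(7n)$. Lemma 2 now gives $\|\Delta\|_2<\exp(-a\sqrt\ell/(7n))$ for each $0<a<b(\phi)/256$ and all large $T$. Finally, $7\cdot256<2000$. ∎

### B. Sharp Rates for Two Families

For particular bases, an instrumental-variable estimator gives more precise results. Given instruments $z_t\in\mathbb C^n$ computed from the trajectory, define
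$$\mathbf D=\operatorname{avg}\phi(x_t)z_t^T,\qquad\hat A=\operatorname{Re}\bigl[(\operatorname{avg}x_{t+1}z_t^T)\,\mathbf D^{-1}\bigr].\tag{10}$$

We let $z_t$ oscillate in $x_t$ at frequency of order $\sqrt\ell$. The fresh noise $e_{t-1}$ then makes $z_t$ nearly uncorrelated with every delayed attack. What remains to be measured is its correlation with the basis.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and that the basis is coordinatewise. Let $\mathcal R_T$ be either $\mathcal R_T^{\rm rec}$ or $\mathcal R_T^{\rm del}$.*

*(a) If $\psi$ is kinked, then for every $p\in(0,1]$,*
$$\mathcal R_T=\Theta\bigl((\log T)^{3/4}/\sqrt T\bigr).$$

*(b) If $\psi(y)=\sin(by)$ with $b>0$, and $p<1/2$, then*
$$b-o(1)\le\frac{\log(1/\mathcal R_T)}{\sqrt{\log T}}\le b\sqrt{1+\frac4{\sigma^2}}+o(1).$$

The proof is in Appendix D.

*Remark 3:* The estimator in (a) is a closed-form expression. It does no attack detection, needs no separation between attack and noise magnitudes, and tolerates an attack at every step. The estimator in (b) does not use $\sigma$, so $b$ is exactly the best exponent that can be guaranteed at all attack levels.

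## V. Conclusion

Under Gaussian noise, no estimator can reduce the two-stage guarantee of [1] to a uniform $\mathcal O(1/\sqrt T)$ bound, even when the attack is recorded in advance. Against prerecorded and delayed attacks, the attainable accuracy depends on the basis. A finite bandwidth rules out every polynomial rate, whereas a kink in a coordinatewise piecewise-linear basis costs only a factor $(\log T)^{3/4}$.

Our lower bounds are minimax statements: they use randomized attacks that depend on $T$, and matrices near zero. The constants in Theorem 2 do not match for general bases, and we make no claim about the computational cost of (7). Exact rates for general bases of infinite bandwidth, and for non-Gaussian noise, are not determined here.

## Appendix

### A. Proof of Lemma 1

Let $W=\gamma*w$ and $\kappa(y)=(\beta/2\pi)^{n/2}e^{-y^Ty/(2\beta)}$. Completing the square gives
$$w(g)\gamma(x-g)=W(x)\,\kappa(x-\beta g),\tag{11}$$
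and $g\mapsto\kappa(x-\beta g)$ is the density of $\mathcal N(x/\beta,I/\beta)$. Consequently, for $x\in B_\ell$,
$$\int_{|g|>2\ell}w(g)\gamma(x-g)\,dg\le Ce^{-c\ell^2}W(x),\qquad h(x)\ge\frac p2W(x).\tag{12}$$

Define polynomials $P_j$ by $\sum_j\tau^jP_j(y)=\exp(\tau y/\ell-\tau^2/(2\ell^2))$. Cauchy's estimate on $|\tau|=1$ gives $|P_j(y)|\le e^{1+|y|/\ell}$ for complex $y$. Also,
$$h_j(x)=\int P_j(x^{(1)}-k^{(1)})\,\gamma(x-k)\,\pi(dk).$$
It follows that $|h_j|\le e^4h$ on $B_\ell$. For $j\ge1$, the function $h_j$ is a multiple of a derivative of $h$, so $\int h_j=0$.

Fix $(j,r)\ne(0,0)$ and $k\in B_{2\ell}$, and set
$$\Phi_k(z)=P_j(z^{(1)}-k^{(1)})\,U(z)^r\,\kappa(z-\beta k).$$
On $\mathcal T$, the product of the first two factors has modulus at most $e^{3+(r+1)|z|/\ell}$, and $(r+1)/\ell\le2$. Shifting the Fourier integral by $iy$, where $|y|\le\alpha\sqrt\ell$, therefore gives
$$|\hat\Phi_k(\omega)|\le C^{r+1}\exp\bigl(-\omega^Ty+|y|^2/(2\beta)\bigr).$$
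Let $\omega_0=\alpha\sqrt\ell/\beta$. Take $y=\beta\omega$ when $|\omega|\le\omega_0$, and $y=\beta\omega_0\omega/|\omega|$ otherwise. Then
$$|\hat\Phi_k(\omega)|\le C^{r+1}\begin{cases}e^{-\beta|\omega|^2/2},&|\omega|\le\omega_0,\\ e^{\beta\omega_0^2/2-\beta\omega_0|\omega|},&|\omega|>\omega_0.\end{cases}$$

Let $\chi_k$ be the inverse Fourier transform of $\mathbb I\{|\omega|\le\omega_0\}e^{\beta|\omega|^2/2}\hat\Phi_k(\omega)$. It is real, and $\mathbb E\chi_k(\cdot+\sqrt\beta Z)$ is the part of $\Phi_k$ with frequencies in $B_{\omega_0}$. Since $e^{-\beta\omega_0^2/2}\le\eta$, integrating the two bounds gives, for all $x$,
$$|\chi_k(x)|\le C^{r+1}\ell^n,\qquad|\mathbb E\chi_k(x+\sqrt\beta Z)-\Phi_k(x)|\le C^{r+1}\ell^n\eta.$$

Now define
$$\nu(g)=w(g)\int\chi_k(\beta g)\,\frac{\pi(dk)}{w(k)}.$$
By (11),
$$\gamma*\nu=W\!\int\mathbb E\chi_k(\cdot+\sqrt\beta Z)\frac{\pi(dk)}{w(k)},\qquad U^rh_j=W\!\int\Phi_k\frac{\pi(dk)}{w(k)}.$$
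Because $\int\pi(dk)/w(k)\le C\ell^n$, we have on all of $\mathbb R^n$
$$|\nu|\le C^{r+1}\ell^{2n}w,\qquad|\gamma*\nu-U^rh_j|\le C^{r+1}\ell^{2n}\eta W.\tag{13}$$
For $r=0$, integrating the second bound gives $|\int\nu|\le C\ell^{2n}\eta$.

To obtain $\nu_{jr}$, first restrict $\nu$ to $B_{2\ell}$. By (12) and the Gaussian tail of $w$, this preserves the second bound of (13) on $B_\ell$ and the bound on $\int\nu$, with a larger $C$. If $r=0$, subtract $(\int\nu)q$, which enforces (ii) and again only changes $C$. Finally, divide by $p$. Since $W\le2h/p$ on $B_\ell$ and $C^{r+1}\ell^{2n}\le M^{r+1}$ for large $T$, properties (i) and (iii) follow. ∎

### B. Proof of Corollary 1

(a) Let $K$ be a real Schwartz function whose Fourier transform is supported in $B_1$ and equals one near zero. Its entire extension satisfies $|K(z)|\le C(1+|z|)^{-n-2}e^{|\operatorname{Im}z|}$. Put $\omega=\sqrt\ell/(4\alpha)$ and $K_\omega=\omega^nK(\omega\,\cdot)$. For any $f=u^T\phi$ with $|u|=1$, take $F=f*K_\omega$.

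Since $f$ is Lipschitz, $|f-F|\le C/\omega$ on $\mathbb R^n$, and $|F(z)|\le C(1+|z|)e^{\omega|\operatorname{Im}z|}$. Hence $\|F\|_{\mathcal T}\le C\ell T^{1/4}$. The second term in (3) is then at least $T^{-1/3}$ for large $T$, and the third is $\Omega(\sqrt{\ell/T})$.

(b) Given $b'>b(\phi)$, choose $u$ so that $f=u^T\phi$ satisfies (2), and take $F=f$. Then $d(f,F)=0$ and $\|F\|_{\mathcal T}\le C\ell e^{\alpha b'\sqrt\ell}$. Apply (3), and let $\alpha\downarrow\sqrt\beta$ and $b'\downarrow b(\phi)$.

If $b(\phi)=0$, the nested nonzero subspaces $\{u:\operatorname{supp}\widehat{u^T\phi}\subseteq B_{b'}\}$, $b'>0$, share a unit vector. The corresponding $f$ is a Lipschitz polynomial with $f(0)=0$, hence linear. Thus $\|f\|_{\mathcal T}\le C\ell$.

(c) Take $f(x)=\psi(x^{(1)})$, and smooth it as in (a) in the first variable only. The function $\psi$ is an affine function plus a finite combination of translates of $|y|$. Convolution with $K$ preserves affine functions, so $|\cdot|-|\cdot|*K$ is bounded and rapidly decreasing. By scaling,
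$$d(f,F)\le\|\psi-\psi*K_\omega\|_{L^2(\mathbb R)}\le C\omega^{-3/2},$$
and (3) applies as in (a). ∎

### C. Proof of Lemma 2

We use one standard estimate twice. Let $V\ge0$ be plurisubharmonic, let $z=x+iy$ with $0<|y|<R$, and put $\hat y=y/|y|$. Then
$$V(z)\le\frac{4|y|}{\pi R}\sup_{|\zeta|\le R}V(x+\zeta\hat y)+\int_{-R}^R\frac{|y|\,V(x+t\hat y)}{\pi(t^2+|y|^2)}\,dt.\tag{14}$$
Indeed, in the upper half-disc of radius $R$, the arc has harmonic measure $(4/\pi)\arctan(|y|/R)$ at $i|y|$. The harmonic measure on the diameter is dominated by the Poisson kernel of the half-plane.

Suppose that the lemma fails along a sequence $\Lambda\to\infty$, so that $\epsilon:=\|\Delta\|_2\ge e^{-a\Lambda}$. Choose unit vectors $u,v$ with $\Delta^Tv=\epsilon u$, and put $f=u^T\phi$. We will show that a limit of these functions has bandwidth at most $256a$.

**Step 1: Eliminating the non-analytic function $f$.** For $P=\gamma*\Pi$, define the entire function
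$$G(z,s)=\int\exp\bigl(z^T\mu-|\mu|^2/2+s\,v^Tk\bigr)\,\Pi(d\mu,dk),\qquad(z,s)\in\mathbb C^n\times\mathbb C.$$
Define $H$ in the same way from $P'$. The definition of $\mathcal M$ and Jensen's inequality give, for $|s|\le2$ and real $x$,
$$|G(z,s)|\le Ce^{|\operatorname{Re}z|^2/2},\qquad G(x,0)\ge e^{-C(1+|x|)},\tag{15}$$
and likewise for $H$. Moreover,
$$\int e^{sv^Ty}P(x,y)\,dy=\gamma(x)e^{s^2/2}G(x,s).$$

Let $x\in B_{\Lambda/2}$, so that $|\Delta\phi(x)|\le\Lambda$. Integrate the difference in (8) against $e^{sv^Ty}$. Use (8) on $|y|\le C\Lambda$, and the bound $P,P'\le Ce^{-c|y|^2}$ outside. This shows that $E:=H-e^{s\epsilon f}G$ satisfies
$$|E(x,s)|\le e^{-7\Lambda^2/8+\mathcal O(\Lambda)},\qquad|s|\le2.$$

Define the entire functions
$$D=GH,\qquad N=G\,\partial_sH-H\,\partial_sG.$$
At real points, $N-\epsilon fD=G(\partial_sE-\epsilon fE)-E\,\partial_sG$. Cauchy's estimate in $s$ therefore gives
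$$|N-\epsilon fD|\le e^{-3\Lambda^2/4+\mathcal O(\Lambda)},\qquad x\in B_{\Lambda/2},\ |s|\le1.\tag{16}$$

Now set
$$Q(z,s)=N(z,s)D(z,0)-N(z,0)D(z,s),$$
which does not involve $f$. For $|s|\le1$, it is bounded by $e^{-\Lambda^2/2+\mathcal O(\Lambda)}$ on $B_{\Lambda/2}$, and by $Ce^{\Lambda^2/2}$ for complex $|z|\le\Lambda/2$. Applying (14) to $(\log|Q|+\Lambda^2/2)_+$ with $R=\Lambda/4$ gives
$$|Q(z,s)|\le e^{-\Lambda^2/3},\qquad|z|\le\Lambda/50,\ |s|\le1.\tag{17}$$

**Step 2: A bounded extension away from small denominators.** Put $D_0=D(\cdot,0)$, and define
$$\mathcal D=\{z:|z|<\Lambda/50,\ |D_0(z)|>e^{-\Lambda^2/8}\},\qquad F=\frac{N(\cdot,0)}{\epsilon D_0}\ \text{ on }\mathcal D.$$
By (15) and (16), every real $x$ with $|x|<\Lambda/50$ lies in $\mathcal D$, and $|F-f|\le e^{-\Lambda^2/2}$ there. We claim that
$$|F|\le5\Lambda^4/\epsilon\qquad\text{on }\mathcal D.\tag{18}$$

Fix $z\in\mathcal D$. By (15), $|G|,|H|\le e^{\Lambda^2/8}$ for $|s|\le1$. Let $s_0$ maximize $|D(z,s)|e^{-\Lambda^2|s|}$ over this disc. Comparison with $s=0$ gives $|s_0|\le3/8$ and $|D(z,s_0)|\ge e^{-\Lambda^2/8}$.

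Maximality also gives $|D(z,s)|\le e|D(z,s_0)|$ for $|s-s_0|\le\Lambda^{-2}$. By Jensen's formula, $D(z,\cdot)$ has no zero at distance less than $\Lambda^{-2}/e$ from $s_0$. On that smaller disc, $\Lambda^2/8-\log|G|$ is nonnegative and harmonic, and its value at $s_0$ is at most $3\Lambda^2/8$. Harnack's gradient bound gives $|\partial_sG/G|\le(3e/4)\Lambda^4$ at $s_0$, and the same holds for $H$.

Hence $|N/D|\le(3e/2)\Lambda^4$ at $(z,s_0)$. By (17), this ratio differs from $\epsilon F(z)$ by at most $e^{-\Lambda^2/3+\Lambda^2/4}\le1$. This proves (18).

**Step 3: A growth bound that does not depend on $\Lambda$.** By (18), $\log|F|\le\frac32a\Lambda$ on $\mathcal D$ for large $\Lambda$. Define
$$V=\Bigl(\log|F|+\frac{16a}\Lambda\log|D_0|\Bigr)_+\quad\text{on }\mathcal D,$$
and put $V=0$ on the rest of the ball $|z|<\Lambda/50$.

Where $|D_0|<2e^{-\Lambda^2/8}$ in $\mathcal D$, the bracket is at most $\frac32a\Lambda-2a\Lambda+o(1)<0$. So $V$ vanishes near the complement of $\mathcal D$, and it is plurisubharmonic on the whole ball. By (15), $V\le2a\Lambda$ on the ball, and at real points
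$$V(x)\le\log(1+L|x|)+\frac{16a}\Lambda(|x|^2+C).$$
Apply (14) with $R=\Lambda/100$, using $|x+t\hat y|^2\le2|x|^2+2t^2$. Uniformly for $z$ in compact sets,
$$V(z)\le\frac{800+0.64}\pi\,a|\operatorname{Im}z|+\log(1+|z|)+C+o(1).\tag{19}$$
Here $C$ depends only on $L$, and the numerical coefficient is less than $256$.

**Step 4: Passing to the limit.** By (15) and Montel's theorem, there is a subsequence along which $u\to u_*$ and $D_0\to D_*$ locally uniformly. The limit $D_*$ is entire and positive on $\mathbb R^n$.

Each compact subset of $\{D_*\ne0\}$ eventually lies in $\mathcal D$, and $\Lambda^{-1}\log|D_0|\to0$ uniformly on it. By (19) and Montel's theorem again, a further subsequence of $F$ converges on $\{D_*\ne0\}$ to a holomorphic function $F_*$ with
$$|F_*(z)|\le C(1+|z|)e^{256a|\operatorname{Im}z|},\qquad F_*=u_*^T\phi\ \text{ on }\mathbb R^n.$$
This function is locally bounded near the zeros of $D_*$, so Riemann's extension theorem makes it entire. By (2), $b(\phi)\le256a$, a contradiction. ∎

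### D. Proof of Theorem 3

The lower bounds on $\mathcal R_T$ follow from Corollary 1. For the upper bounds, we work in Scenario 2. The error of (10) is $\operatorname{Re}(\mathbf N\mathbf D^{-1})$, where $\mathbf N=\operatorname{avg}(e_t+k_t)z_t^T$. All stochastic orders below come from moment bounds and are uniform over $\bar A$ and the attack.

*1) Kinked bases.* Let $y_0$ be a breakpoint. Choose a nonzero real Schwartz function $\Psi$ such that $\hat\Psi$ is even, nonnegative and supported in $\{1\le|s|\le2\}$. Then
$$\int|y|\Psi(y)\,dy=-\frac1\pi\int\frac{\hat\Psi(s)}{s^2}\,ds\ne0.$$
Put $\omega=2\sqrt\ell$ and $g(y)=\Psi(\omega(y-y_0))$, and use the instruments $z_t^{(j)}=g(x_t^{(j)})$.

For $X\sim\mathcal N(\mu,1)$, Fourier inversion and a change of variables give
$$|\mathbb Eg(X)|\le CT^{-2},\qquad|\mathbb Eg'(X)|\le C\omega T^{-2},\qquad\mathbb Eg(X)^2\le C/\omega.\tag{20}$$
Together with (6) and (9), these imply $\mathbf N=\mathcal O_{\mathbb P}((\omega T)^{-1/2})$.

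To evaluate $\mathbf D$, write $\psi(y)=a_0+a_1y+a_2|y-y_0|+\chi(y)$, where $a_2\ne0$ and $\chi$ vanishes near $y_0$. In particular, $|\chi(y)|\le C(y-y_0)^2$. The three parts contribute to $\mathbb E[\psi(X)g(X)]$ as follows.

- The affine part contributes $\mathcal O((1+|\mu|)\omega T^{-2})$, by (20) and the identity $\mathbb E[Xg(X)]=\mu\mathbb Eg(X)+\mathbb Eg'(X)$.
- The remainder $\chi$ contributes $\mathcal O(\omega^{-3})$.
- The kink contributes $a_2\omega^{-2}\int|y|\Psi(y)\gamma(y_0-\mu+y/\omega)\,dy$.

Hence, for a constant $c_0\ne0$,
$$\omega^2\,\mathbb E[\psi(X)g(X)]=c_0\gamma(y_0-\mu)+\mathcal O((1+|\mu|)/\omega).$$
The coordinates of $x_t$ are independent given $\mathcal H_t$, so (20) controls the off-diagonal entries. By (9),
$$\omega^2\mathbf D=c_0\operatorname{diag}\bigl(\operatorname{avg}\gamma(y_0-\mu_t^{(j)})\bigr)_{j=1}^n+\mathcal O_{\mathbb P}(1/\omega).$$
By Jensen's inequality, each average is at least $(2\pi)^{-1/2}\exp(-\frac12\operatorname{avg}(y_0-\mu_t^{(j)})^2)$, and the exponent is $\mathcal O_{\mathbb P}(1)$. Thus $\|\mathbf D^{-1}\|_2=\mathcal O_{\mathbb P}(\omega^2)$, and the error is $\mathcal O_{\mathbb P}(\omega^{3/2}/\sqrt T)$.

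*2) Sinusoidal bases.* Here $b(\phi)=b$. Put $\omega=\sqrt\ell-b$. Take a $1/\ell$-net of $\{\|A\|_2\le\rho\}$ with at most $(C\ell)^{n^2}$ points. For each $A$ in the net, define
$$z_t^{(j)}(A)=\exp\bigl(i(\omega+b)x_t^{(j)}-i\omega(A\phi(x_{t-1}))^{(j)}\bigr).$$
Use (10) with the net point that maximizes the least singular value of $\mathbf D$.

Each instrument has conditional mean of modulus $T^{-1/2}$ given $\mathcal H_t$. By (9) and a union bound, with probability tending to one, $\|\mathbf N\|_2\le\ell^CT^{-1/2}$ at every net point.

The off-diagonal entries of $\mathbb E[\phi(x_t)z_t^T\mid\mathcal H_t]$ are $\mathcal O(T^{-1/2})$. Expanding the sine shows that the $j$th diagonal entry is
$$\frac i2\,e^{-\omega^2/2}\exp\Bigl(i\omega\bigl(k_{t-1}+(\bar A-A)\phi(x_{t-1})\bigr)^{(j)}\Bigr)+\mathcal O(T^{-1/2}).$$
At the net point nearest to $\bar A$, the last exponential equals $1+o(1)$ whenever $\xi_{t-1}=0$. Its average therefore has real part at least $1-2p-o_{\mathbb P}(1)$.

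Since $e^{-\omega^2/2}=T^{-1/2}e^{b\sqrt\ell-b^2/2}$, the bound (9) shows that the least singular value of $\mathbf D$ at this point is at least $cT^{-1/2}e^{b\sqrt\ell}$ with probability tending to one. The selected point does at least as well. The error is thus at most $\ell^Ce^{-b\sqrt\ell}$. ∎
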